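\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{{\bf E}}
\def\Var{{\bf Var}\,}
\def\Cov{{\bf Cov}}
\def\T{{\rm Tr}\,}
\def\I{{\rm Im}\,}
\def\qed{\hfill$\blacksquare$\medskip}

\title{LOCAL LAW AND EIGENVALUE FLUCTUATIONS OF DILUTE WIGNER MATRICES WITH FIXED MEAN DEGREE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real symmetric $n\times n$ random matrices whose off-diagonal entries are non-zero with probability $p/n$, where $p>0$ is arbitrary and fixed. The non-zero entries have a smooth, positive and rapidly decaying density, for instance a Gaussian one. Fix a compact energy interval that does not contain zero. We prove that the number of eigenvalues in any subinterval $I$ of length at least $1/n$ has variance of exact order $n|I|$, with matching bounds on all higher moments. This gives the local law down to the optimal scale at every non-zero energy. No information on localization is used, so mobility edges are included. In the second part we divide the variance by $n|I|$ and let first $n\to\infty$ and then $|I|\to0$. Where the limiting tree has no singular continuous spectrum, the result converges, in $L^1$ with respect to the energy, to the mean density of the pure point spectrum of this tree.
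\end{abstract}

\section{Introduction}

Random matrices entered physics as a model for the energy levels of complex quantum systems. The basic example is the Wigner ensemble of real symmetric matrices with independent entries $n^{-1/2}a(x,y)$, centered and of variance $v^2$. Its eigenvalue distribution converges to the semicircle law \cite{W}. The fluctuations around this law are described by the correlation function
\begin{equation}
C_n(z_1,z_2)=\E\{g_n(z_1)g_n(z_2)\}-\E g_n(z_1)\,\E g_n(z_2)
\end{equation}
of the normalized trace $g_n$ of the resolvent. Khorunzhy, Khoruzhenko and Pastur \cite{KKP} computed its leading term, which has order $n^{-2}$. Continued formally to spectral distances of order $1/n$, this term reproduces Dyson's universal density-density correlation.

In the dilute ensemble each entry is kept with probability $p/n$, and the factor $n^{-1/2}$ is replaced by $p^{-1/2}$. For $p$ of order $n^\alpha$, $\alpha>3/5$, and $z_1,z_2$ far from the real axis, Ayadi and Khorunzhiy \cite{AK} obtained the expansion
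\begin{equation}\label{AK}
C_n(z_1,z_2)=\frac{2v^2}{n^2}S(z_1,z_2)+\Big(\frac{2V_4}{np}-\frac{6v^4}{n^2}\Big)T(z_1,z_2)+o(n^{-2}),
\end{equation}
where $S$ and $T$ are explicit and $V_4$ is the fourth moment of $a(x,y)$. The term of order $(np)^{-1}$ is the largest one, but it drops out of the formal local limit. They took this as evidence that moderate dilution preserves the universality class. One would like to know the true size of $C_n$ near the real axis, and what becomes of its leading term when the dilution is strong.

Much is now known when $p\to\infty$. The local semicircle law was proved for polylogarithmic $p$ in \cite{EKYY}, for $p\ge C\log n$ in \cite{HKM}, and away from zero for $p\gg\sqrt{\log n}$ in \cite{ADK}. He \cite{He} determined the mesoscopic fluctuations of $g_n$ for $p\ge n^\varepsilon$. Bulk universality holds for $p\ge(\log n)^{2+\varepsilon}$ \cite{HK}. After averaging over the energy, universality and the local law hold as soon as $p\to\infty$ \cite{BCHHK}. For bounded degrees, optimal rigidity is known for random regular graphs \cite{HMY}, whose local limit is a deterministic tree.

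For fixed $p$ the situation is different. The diagonal entries of the resolvent remain random in the limit, and localized and extended states are expected to be separated by mobility edges \cite{MF,FM}. The limiting eigenvalue distribution exists \cite{KSV}, and macroscopic linear statistics have Gaussian fluctuations of order $\sqrt n$ \cite{ST,BGM}. For the number $N(I)$ of eigenvalues in a short interval $I$, the best fluctuation bound we know of is the general one, $O(\sqrt n)$ (see \cite{GL}). It exceeds $n|I|$ when $|I|\ll n^{-1/2}$. The ratio $\Var N(I)/\E N(I)$, called the level compressibility, is used in physics to tell the phases apart \cite{CKL,BG}. For sparse graphs it has been computed by the replica method \cite{MP1,MP2}.

This paper has two aims, both for arbitrary fixed $p$, smooth weights (condition (\ref{q}) below) and energies away from zero. The first is to prove that
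$$
\Var N(I)\asymp n|I|,\qquad C_n(z,\bar z)\asymp\frac1{n\,\I z}
$$
on all scales down to $1/n$, uniformly in the energy. The local law follows. The second is to decide the fate of the leading term in the local limit, with the limits taken in the same order as in \cite{AK}. We show that this term survives. Up to an error bounded by the singular continuous part, its coefficient is the density of the pure point spectrum of the limiting tree.

Section 2 contains the results and the tools. The fluctuation bound is proved in Section 3, and the local law in Section 4. Two auxiliary statements are proved in Section 5. Section 6 treats the scaling limit.

\section{Main results and the scheme of the proofs}

\subsection{Dilute Wigner ensemble with fixed mean degree}

Fix $p>0$. Let $H$ be the real symmetric matrix with zero diagonal and
\begin{equation}
H(x,y)=p^{-1/2}a(x,y)\,d(x,y),\qquad 1\le x<y\le n.
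\end{equation}
All variables are independent, and $d(x,y)$ is Bernoulli with mean $p/n$. The pairs with $d(x,y)=1$ are the edges of a random graph, and $d_x$ denotes the degree of $x$. We assume that the weights $p^{-1/2}a(x,y)$ have a common density $q\in C^2(\R)$, $q>0$, such that
\begin{equation}\label{q}
|q'(a)|+|q''(a)|\le C(1+|a|)^Cq(a),\qquad
\sup_{a\in\R,\ 2\le t\le3}|a|^m\frac{q(ta)}{q(a)}<\infty\quad\hbox{for all }m\ge0.
\end{equation}
The second condition implies that all moments are finite. Every Gaussian density satisfies (\ref{q}), whatever its mean and variance. So does every density of the form $e^{-\rm polynomial}$.

We write $G(z)=(H-z)^{-1}$, $g_n=n^{-1}\T G$, and $\mu_x$ for the spectral measure of $H$ at the vertex $x$. For a random variable $Z$ we put $Z^0=Z-\E Z$ and $\|Z\|_k=(\E|Z|^k)^{1/k}$. Throughout, $J$ is a compact interval with $0\notin J$, and $n$ is large enough. The constants $c,C>0$ may depend on $p,q,J$ and on the order $k$ of the moment.

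\begin{theo}\label{t1}
Assume (\ref{q}). For every $k\ge2$ and all intervals $I\subset J$ with $|I|\ge1/n$,
\begin{equation}\label{main}
\Var N(I)\ge c\,n|I|,\qquad \|N(I)^0\|_k\le C\sqrt{n|I|}.
\end{equation}
\end{theo}

Consider the Galton--Watson tree with Poisson$(p)$ offspring and independent edge weights of density $q$. It is the local limit of our weighted graph. We use two standard facts (see \cite{Bo}). The weighted adjacency operator of this tree is almost surely essentially self-adjoint on finitely supported vectors. If $\mu_o$ is its spectral measure at the root, then $\mu_1\to\mu_o$ in distribution, for the weak topology. In particular, $\nu_n=n^{-1}\E N(\cdot)$ converges weakly to $\nu=\E\mu_o$.

\begin{theo}\label{t2}
Assume (\ref{q}).

(a) On $J$ the measures $\nu_n$ and $\nu$ have continuous densities $\rho_n$ and $\rho$, and $\rho_n\to\rho$ uniformly. The function $\rho$ is positive and H\"older continuous of order $1/2$ on $J$.

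(b) If $I_n\subset J$ are intervals and $n|I_n|\to\infty$, then $N(I_n)/(n\nu(I_n))\to1$ in every $L^k$. For every $\varepsilon>0$, almost surely
$$
\sup\Big\{\Big|\frac{N(I)}{n\nu(I)}-1\Big|:\ I\subset J\hbox{ an interval},\ |I|\ge n^{-1+\varepsilon}\Big\}\to0.
$$

(c) For $z=E+i\eta$ with $E\in J$ and $1/n\le\eta\le1$,
$$
\frac c{n\eta}\le C_n(z,\bar z)\le\frac C{n\eta},\qquad \|g_n(z)^0\|_k\le\frac C{\sqrt{n\eta}}.
$$
\end{theo}

Split $\mu_o$ into its absolutely continuous, singular continuous and pure point parts. Their expectations are dominated by $\nu$. They therefore have densities on $J$, and $\rho=\rho_{ac}+\rho_{sc}+\rho_{pp}$. Put $N_{E,\eta}=N([E,E+\eta])$.

\begin{theo}\label{t3}
Assume (\ref{q}).

(a) For every $\varepsilon>0$, the set of $(E,\eta)\in J\times[1/n,1]$ on which
$$
\Var N_{E,\eta}>(1+\varepsilon)\,\E N_{E,\eta}
$$
has measure at most $C_\varepsilon$ with respect to $\eta^{-1}dE\,d\eta$, uniformly in $n$.

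(b) We have
\begin{equation}\label{comp}
\limsup_{\eta\downarrow0}\ \limsup_{n\to\infty}\int_J\Big|\frac{\Var N_{E,\eta}}{n\eta}-\rho_{pp}(E)\Big|\,dE\le\int_J\rho_{sc}(E)\,dE.
\end{equation}
\end{theo}

We add some comments. The whole domain in Theorem \ref{t3}(a) has measure $|J|\log n$. Thus at most energies and scales the upper bound on the variance holds with the Poisson constant $1$. If $\rho_{sc}=0$ on $J$, then (\ref{comp}) says that the level compressibility is $\rho_{pp}/\rho$, the fraction of localized states. Finite trees always contribute to $\rho_{pp}$, and the lower bound in (\ref{main}) already comes from isolated edges. The point $0$ is excluded because $\nu$ has an atom there.

In \cite{AK} the diagonal is diluted rather than set to zero. It then has a binomial number of non-zero entries, with mean $p$, and changes $N(I)$ by a variable with bounded moments. The upper bound in (\ref{main}), Theorem \ref{t2}(b) and (\ref{comp}) therefore hold for that ensemble too.

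\subsection{Rank inequalities and spectral averaging}

\subsubsection{Rank and martingale inequalities}

Let $f$ have total variation ${\rm TV}(f)$. For real symmetric $A,A'$ and any square matrix $M$,
\begin{equation}\label{rank}
|\T f(A)-\T f(A')|\le{\rm rank}(A-A')\,{\rm TV}(f),\qquad
\sum_x|M(x,x)|\le{\rm rank}(M)\,\|M\|.
\end{equation}
Let $Z$ be a function of independent variables $\zeta_1,\dots,\zeta_m$, and let $Z_j$ be any function of them that does not depend on $\zeta_j$. Burkholder's inequality gives, for $k\ge2$,
\begin{equation}\label{burk}
\|Z^0\|_k^2\le C\sum_j\|Z-Z_j\|_k^2.
\end{equation}
We say that (\ref{burk}) is applied \emph{by vertices} when $\zeta_x$ consists of the variables attached to $x$ and to the pairs $(y,x)$, $y<x$, and $Z_x$ is computed after removing all edges at $x$. Together with (\ref{rank}), this gives the known bound
\begin{equation}\label{global}
\|N(I)^0\|_k\le C\sqrt n\quad\hbox{for every interval }I\subset\R.
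\end{equation}

\subsubsection{Spectral averaging}

We need an explicit form of Wegner's estimate \cite{We}. The use of scaling for off-diagonal disorder goes back at least to \cite{KN}. Let $h$ be the vector of the $d_x$ weights at $x$, and let $H_t$ be the matrix $H$ with $h$ replaced by $th$. Fix a smooth probability density $\beta$ supported in $(2,3)$, and put
$$
\gamma_h(t)=\beta(t)\prod_j\frac{t\,q(th_j)}{q(h_j)}.
$$
Define $\omega_h(s)=t\gamma_h(t)/2$ for $s=t^2/(t^2-1)\in[9/8,4/3]$, and $\omega_h(s)=0$ for other $s$. By (\ref{q}), each factor of the product is bounded in $C^2[2,3]$, uniformly in $h_j$. Hence there is a constant $\theta\ge2$ such that
\begin{equation}\label{theta}
\|\gamma_h\|_{C^2}+\|\omega_h\|_{C^2}\le C\theta^{d_x}.
\end{equation}
All moments of $\theta^{d_x}$ are bounded uniformly in $n$.

For fixed $E\ne0$, the matrix $H-E$ and its principal submatrices are almost surely invertible, because their determinants are non-zero polynomials in the weights. We put
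\begin{equation}
W_x(E)=|E|^{-1}\omega_h\big(-E\,G(x,x;E)\big).
\end{equation}

\begin{lem}\label{avg}
Let $f$ be bounded, measurable and supported in $J$. Then
\begin{equation}\label{ftilde}
\tilde f_x:=\int f(E)W_x(E)\,dE=\int\gamma_h(t)f(H_t)(x,x)\,dt,\qquad|\tilde f_x|\le C\theta^{d_x}\int|f|.
\end{equation}
If $\Psi$ is a bounded function of the graph, of the weights other than $h$, and of variables independent of $H$, then
\begin{equation}\label{KR}
\E\{f(H)(x,x)\Psi\}=\E\{\tilde f_x\Psi\}.
\end{equation}
\end{lem}

{\it Proof.} All these quantities vanish if $d_x=0$. Otherwise let $H^{(x)}$ be $H$ with row and column $x$ deleted, and let $\Sigma(z)=\langle h,(H^{(x)}-z)^{-1}h\rangle$. Then
\begin{equation}\label{schur}
(H_t-z)^{-1}(x,x)=-\big(z+t^2\Sigma(z)\big)^{-1}.
\end{equation}
So the spectral measure of $H_t$ at $x$ has an atom at $E\ne0$ exactly when $t=t(E):=\sqrt{-E/\Sigma(E)}$. The mass of this atom is $(1+t^2\Sigma'(E))^{-1}$. At $t=t(E)$ one has
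$$
|t'(E)|=\frac t{2|E|}\big(1+t^2\Sigma'(E)\big),\qquad -E\,G(x,x;E)=\frac{t^2}{t^2-1}.
$$
Changing the variable from $t$ to $E$ gives (\ref{ftilde}). The product in $\gamma_h(t)$ is the likelihood ratio under which $th$ has the original law of $h$. This gives (\ref{KR}). \qed

\subsubsection{The scheme of the proof}

A positive fraction of the vertices carry a pendant path. At a fixed energy such a path acts as a random potential, and the law of this potential dominates a multiple of the Cauchy law. As Lloyd \cite{L} observed, averaging over a Cauchy potential replaces it by an imaginary constant. A partial average over the weights therefore creates absorbing sites. The block of the resolvent on these sites has norm at most $1$, even at real energy and whatever the spectral type.

We average $N(I)$ over the weights of about $un$ pendant paths. By (\ref{burk}), this removes a variance of order at most $un$. Lemma \ref{avg} reduces the remaining variance, up to $O(n|I|)$, to the fluctuations of the partial average of $\int_I\sum_xW_x(E)\,dE$. The absorbing sites form a random sample, so the sum over $x$ can be replaced by $u^{-1}$ times a sum over these sites. For the latter sum the rank inequality is effective, and it gives a contribution $O(n|I|^2/u)$. The choice $u=|I|$ balances the two terms. Splitting a variance by means of a small noise is an idea from the theory of superconcentration \cite{Ch}. Sampled blocks of the resolvent at real energy are used, in another way, in \cite{BCHHK}.

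\section{Proof of Theorem 2.1}

We call a real $f\in C^2(\R)$ a \emph{test function of scale} $\eta$ if it is supported in a subinterval of $J$ of length at most $4\eta$, and $|f^{(j)}|\le A\eta^{-j}$ for $j=0,1,2$. Constants may depend on $A$. Since $J$ is arbitrary, we enlarge it slightly when necessary.

\begin{lem}\label{smooth}
If $f$ is a test function of scale $\eta\in[1/n,1]$, then $X=\T f(H)$ satisfies $\|X^0\|_k\le C\sqrt{n\eta}$.
\end{lem}

We prove this in subsections 3.1--3.3. Let $D$ be the largest integer with $\theta^D\le\eta^{-1/4}$, and let ${\bf1}_x$ be the indicator of $\{d_x\le D\}$. Put
$$
X'=\sum_x{\bf1}_xf(H)(x,x),\qquad X''=X-X',\qquad X^{(x)}=\T f(H^{(x)}).
$$

\subsection{Partial averaging}

Give each vertex $y$ a colour, uniform in $\{0,1,2,3\}$, and two labels $U_y,U'_y$, uniform in $[0,1]$. All of these are independent of each other and of $H$.

A \emph{whisker} is a path $b=(x,y_1,y_2,y_3)$ whose vertices have colours $0,1,2,3$ in this order, and such that $d_{y_1}=d_{y_2}=2$ and $d_{y_3}=1$. We call $x$ its root and put $d_b=d_x-1$. The weights along the path are denoted by $\alpha_1,\alpha_2,\alpha_3$. Because of the colours, two distinct whiskers can have only a root in common. For $0<u\le\eta^{1/4}$, we call $b$ \emph{marked} if
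\begin{equation}\label{mark}
d_b\le D\quad\hbox{and}\quad U_{y_3}\le u\,\theta^{d_b}.
\end{equation}
Note that $u\theta^D\le1$. Let $B_u$ be the set of marked whiskers. Given the coloured graph, $|B_u|$ is a sum of independent Bernoulli variables with total mean at most $u\sum_xd_x\theta^{d_x}$. Therefore
\begin{equation}\label{Bu}
\big\|\,|B_u|\,\big\|_k\le Cun\qquad\hbox{for }u\ge1/n.
\end{equation}

Let ${\cal F}_u$ be generated by the coloured graph, the set $B_u$, and all weights except $\alpha_2,\alpha_3$ of the marked whiskers. Put
$$
X_u=\E\{X|{\cal F}_u\},\qquad X_u^{(x)}=\E\{X^{(x)}|{\cal F}_u\}.
$$
The marks do not depend on the weights. So these conditional expectations are just integrals over the omitted weights, and $X_u^{(x)}$ does not depend on the weights at $x$. By (\ref{rank}), (\ref{Bu}) and the conditional form of (\ref{burk}),
\begin{equation}\label{cost}
\|X-X_u\|_k\le C\sqrt{un},\qquad|X_u-X_u^{(x)}|\le C.
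\end{equation}

We need two larger matrices. The first is $\hat H$, the ensemble on $n+3$ vertices with the same edge probability $p/n$, coupled so that $H$ is its upper left block. We define $\hat X$ and $\hat X_u$ from it as above. Removing the edges at a vertex $x$ affects only the whiskers that contain $x$ or a neighbour of $x$. Counted before and after the removal, there are at most $2\ell_x$ of them, where
$$
\ell_x=1+d_x+\sum_{y\sim x}d_y,\qquad\|\ell_x\|_k\le C.
$$
By (\ref{rank}), adding or dropping one mark changes the partial average by at most $C$. Hence
\begin{equation}\label{hat}
\|\hat X_u-X_u\|_k\le C.
\end{equation}

The second is $H^{+x}$. To obtain it, give $x$ the colour $0$ and attach a new whisker at $x$. Its weights are independent with density $q$, except that $\alpha_1$ is conditioned to lie in $[1,2]$. Declare the new whisker marked, and mark the others by (\ref{mark}) in the new graph. Let $X^{+x}=\T f(H^{+x})$, and let $X_u^{+x}$ be its integral over $\alpha_2,\alpha_3$ of the marked whiskers. Only whiskers containing $x$ can change their status, so
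\begin{equation}\label{plus}
|X_u^{+x}-X_u^{(x)}|\le C(1+d_x).
\end{equation}

\subsection{Main relation}

The next two statements are proved in Section 5. The first is the central estimate of the paper.

\begin{lem}\label{key}
Let $1/n\le\eta\le u\le\eta^{1/2}$ and $E\in J$. There is a random variable $\Phi_u(E)$ such that
\begin{equation}\label{sample}
\sum_{x=1}^n\E\{{\bf1}_xW_x(E)\phi(X_u^{+x})\}=\E\{\Phi_u(E)\phi(\hat X_u)\}
\end{equation}
for every polynomial $\phi$, and
\begin{equation}\label{conc}
\|\Phi_u(E)^0\|_k\le C\sqrt{n/u}.
\end{equation}
\end{lem}

\begin{lem}\label{high}
The vertices of high degree contribute little: $\|(X'')^0\|_k\le C\eta\sqrt n$.
\end{lem}

Apply (\ref{KR}) with $\Psi={\bf1}_x\phi(X_u^{(x)})$, and then (\ref{sample}). Taking $\phi=1$ gives $\E X'=\int f(E)\,\E\Phi_u(E)\,dE$. For general $\phi$ we obtain the exact relation
\begin{equation}\label{rel}
\Cov\big(X',\phi(X_u)\big)=Y_1+Y_2+Y_3+Y_4,
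\end{equation}
where
\begin{align*}
Y_1&=\sum_x\E\big\{{\bf1}_xf(H)(x,x)\,[\phi(X_u)-\phi(X_u^{(x)})]\big\},\\
Y_2&=\sum_x\E\big\{{\bf1}_x\tilde f_x\,[\phi(X_u^{(x)})-\phi(X_u^{+x})]\big\},\\
Y_3&=\E X'\cdot\E\big\{\phi(\hat X_u)-\phi(X_u)\big\},\\
Y_4&=\int f(E)\,\Cov\big(\Phi_u(E),\phi(\hat X_u)\big)\,dE.
\end{align*}

\subsection{Estimate of the moments}

It suffices to consider even $k$. Take $u=\eta$ and $\phi(s)=(s-\E X)^{k-1}$. Put $M=\|X_u^0\|_k$ and $\sigma=\sqrt{n\eta}\ge1$. Then $M^k=\Cov(X,\phi(X_u))$.

By (\ref{cost}), the bracket in $Y_1$ is at most $C(1+|X_u^{(x)}-\E X|)^{k-2}$ in modulus. This bound does not depend on the weights at $x$. Lemma \ref{avg}, applied to $|f|$, and H\"older's inequality give
$$
|Y_1|\le C\eta\sum_x\E\big\{\theta^{d_x}(1+|X_u^{(x)}-\E X|)^{k-2}\big\}\le C\sigma^2(1+M)^{k-2}.
$$
The same bound holds for $Y_2$ by (\ref{ftilde}) and (\ref{plus}). It holds for $Y_3$ by (\ref{hat}) and $|\E X'|\le C\sigma^2$. By (\ref{conc}), (\ref{hat}) and Lemma \ref{high},
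$$
|Y_4|+|\Cov(X'',\phi(X_u))|\le C\eta\sqrt{n/u}\,(1+M)^{k-1}=C\sigma(1+M)^{k-1}.
$$
Thus
$$
M^k\le C\sigma(1+M)^{k-1}+C\sigma^2(1+M)^{k-2},
$$
which implies $M\le C\sigma$. Together with (\ref{cost}), this proves Lemma \ref{smooth}. \qed

\subsection{Passage to intervals}

Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[1,\infty)$. For an interval $I\subset J$ with endpoints $E_1<E_2$, put
\begin{equation}\label{fs}
f_s(\lambda)=\chi\Big(\frac{\lambda-E_1}s\Big)-\chi\Big(\frac{\lambda-E_2}s\Big).
\end{equation}
Let $s\le s_0$, where $s_0$ is a small constant. Then $f_s-f_{s/2}$ is a sum of two test functions of scale $s$. Also $|{\bf1}_I-f_s|$ is bounded by a sum of two non-negative test functions of scale $s$. For $s\in[1/n,2/n]$ the traces of the latter have bounded means by Lemma \ref{avg}, and hence bounded moments by Lemma \ref{smooth}. Summing over dyadic scales, we get
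\begin{equation}\label{approx}
\big\|\big(N(I)-\T f_s(H)\big)^0\big\|_k\le C\sqrt{ns},\qquad1/n\le s\le s_0.
\end{equation}
If $|I|\le s_0$, take $s=|I|$. Then $f_s$ is itself a test function of scale $s$, and the upper bound in (\ref{main}) follows. If $|I|>s_0$, use (\ref{global}).

The mean number of isolated edges is asymptotic to $npe^{-2p}/2$. An isolated edge of weight $\alpha$ has the eigenvalues $\pm\alpha$. It contributes $1$ to $N(I)$ with a probability between $c|I|$ and $1-c$, and otherwise contributes $0$. Conditioning on the graph and on all other weights, we obtain
\begin{equation}\label{low}
\Var N(I)\ge cn|I|,\qquad\E N(I)\ge cn|I|.
\end{equation}
Theorem \ref{t1} is proved. \qed

\section{Local law and correlation function of the resolvent}

In this section we prove Theorem \ref{t2}. An interval shorter than $1/n$ lies in an interval of length $1/n$, whose eigenvalue count has bounded moments. Hence, for all intervals $I\subset J$,
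\begin{equation}\label{all}
\|N(I)^0\|_k\le C\sqrt{1+n|I|}.
\end{equation}

\subsection{The mean density}

By Lemma \ref{avg}, $\rho_n(E)=\E W_1(E)$. This function is bounded uniformly in $n$, and it is continuous by dominated convergence.

Let $I=[E_1,E_2]$. The variable $N(t^{-1}I)$ counts the eigenvalues of $tH$ in $I$, and the weights of $tH$ have density $t^{-1}q(\cdot/t)$. Differentiating its expectation at $t=1$, we find
$$
n\big[E_2\rho_n(E_2)-E_1\rho_n(E_1)\big]=\E\Big\{N(I)\sum_e\Big(1+\frac{h_eq'(h_e)}{q(h_e)}\Big)\Big\},
$$
where $e$ runs over the edges and $h_e$ is the weight of $e$. Given the graph, the summands are independent and centered, and they have finite variance by (\ref{q}). The Cauchy--Schwarz inequality and (\ref{all}) give
$$
|E_2\rho_n(E_2)-E_1\rho_n(E_1)|\le C\sqrt{|E_2-E_1|+1/n}.
$$
So every subsequence of $\rho_n$ has a further subsequence that converges uniformly on $J$ to a function that is H\"older continuous of order $1/2$. This limit must be the density of $\nu$. It is positive by (\ref{low}). This proves (a).

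\subsection{The local law}

The first statement of (b) follows from (a) and Theorem \ref{t1}. For the second, divide $J$ into intervals $I'$ of length of order $n^{-1+\varepsilon/2}$. Apply (\ref{main}) with large $k$, Markov's inequality and the Borel--Cantelli lemma. They show that $\max_{I'}|N(I')/(n\nu(I'))-1|\to0$ almost surely. It remains to approximate $I$ from inside and from outside by unions of the intervals $I'$.

\subsection{The correlation function}

Let $F(\lambda)=N((-\infty,\lambda])$. Since $\int(\lambda-z)^{-2}d\lambda=0$, we have
$$
\T G(z)=\int\frac{F(\lambda)-F(E)}{(\lambda-z)^2}\,d\lambda.
$$
Use (\ref{all}) for $\lambda$ near $J$, and (\ref{global}) for other $\lambda$. This gives
$$
\|(\T G(z))^0\|_k\le C\int\frac{\sqrt{1+n|\lambda-E|}}{(\lambda-E)^2+\eta^2}\,d\lambda\le C\sqrt{n/\eta}.
$$
An isolated edge contributes $(\alpha-z)^{-1}-(\alpha+z)^{-1}$ to $\T G(z)$. The variance of this contribution is at least $c/\eta$. The lower bound follows by conditioning, as in (\ref{low}). Theorem \ref{t2} is proved. \qed

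\section{Proof of auxiliary statements}

\subsection{Proof of Lemma \ref{key}}

In this subsection $E\in J$ is fixed and all whiskers are those of $\hat H$.

\subsubsection{The Cauchy component}

Eliminating the vertices $y_2,y_3$ of a whisker $b$ from $\hat H-E$ by Schur's formula adds
$$
V_b=\frac{\alpha_2^2}s,\qquad s=\frac{E^2-\alpha_3^2}E,
$$
to the diagonal entry at $y_1$. We claim that the density $\pi_E$ of $V_b$ satisfies
\begin{equation}\label{cauchy}
\pi_E(v)\ge\frac{\epsilon_0}{\pi(1+v^2)},\qquad v\ne0,
\end{equation}
with $\epsilon_0>0$ independent of $E\in J$.

Given $v$, keep only those $\alpha_3>0$ for which $s$ has the sign of $v$ and $|E|/4\le(1+|v|)|s|\le|E|/2$. They form an interval of length at least $c/(1+|v|)$. On this interval, $\alpha_3$ and $\alpha_2=\sqrt{vs}$ are bounded uniformly in $v$, so $q(\alpha_2)q(\alpha_3)\ge c$. Also $|\partial\alpha_2/\partial v|=\frac12\sqrt{s/v}\ge c/(1+|v|)$. Integrating over $\alpha_3$ proves (\ref{cauchy}).

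Call a marked whisker \emph{open} if
$$
\alpha_1\in[1,2]\quad\hbox{and}\quad U'_{y_3}\le\frac{\epsilon_0}{\pi(1+V_b^2)\,\pi_E(V_b)}.
$$
The second condition has probability $\epsilon_0$. Conditionally on it, $V_b$ has the standard Cauchy law.

Let $O_u$ be the set of open whiskers. The variables $\alpha_2,\alpha_3,U_{y_3},U'_{y_3}$ of an open whisker will be called \emph{hidden}. Let ${\cal G}_u$ be generated by $O_u$ and by all variables that are not hidden. Given ${\cal G}_u$, the hidden variables of different open whiskers are independent. The variable $\hat X_u$ is ${\cal G}_u$-measurable, and ${\cal G}_{2u}\subset{\cal G}_u$.

\subsubsection{Proof of relation (\ref{sample})}

For a whisker $b$ with root $x$, let $W_b$ and $G_b$ be the values of $W_x(E)$ and $G(x,x;E)$ for the matrix $\hat H$ with $y_1,y_2,y_3$ deleted. Define
\begin{equation}\label{Phi}
\Phi_u=\frac1{c_nu}\sum_{b\in O_u}\theta^{-d_b}\,\E\{W_b|{\cal G}_u\},
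\end{equation}
where
$$
c_n=(n+1)(n+2)(n+3)\Big(\frac pn\Big)^3\Big(1-\frac pn\Big)^{3n}4^{-4}\epsilon_0\int_1^2q\ \asymp1.
$$
In $\E\{\Phi_u\phi(\hat X_u)\}$ the conditioning on ${\cal G}_u$ can be dropped. Let ${\cal A}_x$ be the event that $(x,n+1,n+2,n+3)$ is an open whisker. By the symmetry between the vertices,
$$
\E\{\Phi_u\phi(\hat X_u)\}=\frac{(n+1)(n+2)(n+3)}{c_nu}\sum_{x=1}^n\E\big\{{\bf1}_{{\cal A}_x}\theta^{-d_x}W_x(E)\phi(\hat X_u)\big\},
$$
where $d_x$ and $W_x$ refer to $H$.

The event ${\cal A}_x$ prescribes three edges, $3n$ non-edges and four colours. Given these and $H$, the mark has probability ${\bf1}_xu\theta^{d_x}$. The two conditions for being open have probability $\epsilon_0\int_1^2q$. Neither $W_x$ nor $\hat X_u$ depends on the hidden variables of the new whisker. Hence, given $H$ and ${\cal A}_x$, the variable $\hat X_u$ has the law that $X_u^{+x}$ has given $H$. This proves (\ref{sample}).

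\subsubsection{Explicit form of $\Phi_u$}

For $v=(v_b)_{b\in O_u}$, define a matrix $K(v)$ as follows. In $\hat H-E$, replace $\alpha_2,\alpha_3$ of each open whisker $b$ by zero, and add $v_b$ to the diagonal entry at $y_1(b)$.

At the true values $v=V$ this matrix is almost surely invertible, by Schur's formula. It stays invertible if some of the $V_b$ are replaced by numbers with negative imaginary part. Indeed, if $K(v)\psi=0$, then $\I\langle\psi,K(v)\psi\rangle=0$. This forces $\psi$ to vanish at the modified sites, so that $K(V)\psi=0$.

For such $v$, let $Q$ be the coordinate projection on the sites $y_1(b)$ with $v_b=-i$. If $\psi=K(v)^{-1}Q\zeta$, then
$$
\|Q\psi\|^2\le-\I\langle\psi,K(v)\psi\rangle=-\I\langle Q\psi,\zeta\rangle,
$$
the scalar product being antilinear in its first argument. It follows that
\begin{equation}\label{contr}
\|QK(v)^{-1}Q\|\le1,\qquad|r_b(v)|\le1\quad\hbox{if }v_b=-i,
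\end{equation}
where $r_b(v)=1+2i\,K(v)^{-1}(y_1(b),y_1(b))$.

Fix $b\in O_u$. If $v_b=-i$ and all other coordinates have their true values, Schur's formula gives
$$
r_b=1-\frac{2i}{E+i+\alpha_1^2G_b}.
$$
The right-hand side is a M\"obius map of $G_b$ that sends the extended real line onto the unit circle. Its parameters $E$ and $\alpha_1$ range over a compact set. Thus $W_b$ is a real function of $r_b$ on the circle, and its $C^2$ norm is at most $C\theta^{d_b}$ by (\ref{theta}). Its Fourier coefficients $w_m$ then satisfy $\sum_m(1+|m|)|w_m|\le C\theta^{d_b}$. With $F_b(r)=w_0+2\sum_{m\ge1}w_mr^m$ we get
\begin{equation}\label{Fb}
W_b={\rm Re}\,F_b(r_b),\qquad|F_b(r)|+|F_b'(r)|\le C\theta^{d_b}\quad\hbox{for }|r|\le1.
\end{equation}
The function $F_b$ depends only on $E$ and on the weights at the root of $b$. These are never hidden, since the root has colour $0$.

By (\ref{contr}), $F_b(r_b(v))$ with $v_b=-i$ is a bounded holomorphic function of the other coordinates in the lower half-plane. The standard Cauchy law is the harmonic measure seen from $-i$. So the conditional mean of this function at $V-i\tau$, $\tau>0$, is its value at $-i(1+\tau)$. Letting $\tau\downarrow0$, we obtain
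\begin{equation}\label{expl}
\Phi_u=\frac1{c_nu}\sum_{b\in O_u}\theta^{-d_b}\,{\rm Re}\,F_b\Big(1+2i\,K^{-1}(y_1(b),y_1(b))\Big),\qquad K=K(-i,\dots,-i).
\end{equation}

\subsubsection{Proof of estimate (\ref{conc})}

Consider two configurations whose matrices $K,K'$ differ by rank at most $\ell$, and whose lists $\{(y_1(b),d_b,F_b):b\in O_u\}$ differ in at most $\ell$ items. Let $Q$ project on the sites of the common items. By (\ref{contr}), the matrix $Q(K^{-1}-K'^{-1})Q$ has norm at most $2$. Its rank is at most $\ell$. Now (\ref{rank}), (\ref{Fb}) and (\ref{expl}) give
\begin{equation}\label{lip}
|\Phi_u-\Phi_u'|\le C\ell/u.
\end{equation}

Everything above is valid for each level in $(0,\eta^{1/4}]$. Put $u_j=2^ju$, and choose $m\ge0$ with $\eta^{1/4}/2<u_m\le\eta^{1/4}$.

Let $j<m$. Given ${\cal G}_{u_{j+1}}$, each $b\in O_{u_{j+1}}$ belongs to $O_{u_j}$ with probability $1/2$, independently of the weights. So (\ref{Phi}) gives
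$$
\E\{\Phi_{u_j}|{\cal G}_{u_{j+1}}\}=\Phi_{u_{j+1}}.
$$
Under this conditioning, $\Phi_{u_j}$ is a function of the hidden variables of the whiskers $b\in O_{u_{j+1}}$. Declaring one such $b$ to be in $O_{u_j}$ removes the dependence on its variables. By (\ref{lip}) with $\ell=3$, this changes $\Phi_{u_j}$ by at most $C/u_j$. Inequalities (\ref{burk}) and (\ref{Bu}) then give
$$
\|\Phi_{u_j}-\Phi_{u_{j+1}}\|_k\le\frac C{u_j}\sqrt{u_jn}=C\,2^{-j/2}\sqrt{n/u}.
$$

To $\Phi_{u_m}$ we apply (\ref{burk}) by vertices. When the edges at $x$ are removed, (\ref{lip}) holds with $\ell=C\ell_x$. Since $u\le\eta^{1/2}$, we get
$$
\|\Phi_{u_m}^0\|_k\le C\sqrt n/u_m\le C\sqrt n\,\eta^{-1/4}\le C\sqrt{n/u}.
$$
Adding these bounds gives (\ref{conc}). Lemma \ref{key} is proved. \qed

\subsection{Proof of Lemma \ref{high}}

Let $P$ be the projection on the vertices of degree greater than $D$, so that $X''=\T Pf(H)$. Put $\varpi=p^D/D!$. Then ${\bf P}(d_x\ge D)\le\varpi$. Since $\eta^{-1}<\theta^{4(D+1)}$, we have $\varpi\le C_m\eta^m$ for every $m$.

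Let $H'$ and $P'\le P$ be the matrix and the projection after the edges at $x$ are removed. By (\ref{burk}), it suffices to show that $\|\T Pf(H)-\T P'f(H')\|_k\le C\eta$.

The projection $P-P'$ has rank at most $1+d_x$. It vanishes unless $x$ or one of its neighbours has degree greater than $D$, and this event has probability at most $(1+p)\varpi$. Hence $\|\T(P-P')f(H)\|_k\le C\varpi^{1/(2k)}$.

Next, $H-H'=e_xh^T+he_x^T$, and $H'e_x=P'e_x=0$. Duhamel's formula therefore gives
$$
\big|\T P'(e^{itH}-e^{itH'})\big|\le\|h\|\int_{-|t|}^{|t|}\|Pe^{isH}e_x\|\,ds.
$$
The integrand is at most $1$. By the symmetry between the vertices, its mean square equals $n^{-1}\E\,\T P\le\varpi$. The norm $\|h\|$ has bounded moments, and the Fourier transform of $f$ satisfies $\int|t\hat f(t)|\,dt\le C/\eta$. Consequently
$$
\|\T P'(f(H)-f(H'))\|_k\le C\eta^{-1}\varpi^{1/(2k)}\le C\eta.
$$
Lemma \ref{high} is proved. \qed

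\section{Scaling limit and level compressibility}

\subsection{The spectral shift}

Let $\mu$ be a probability measure with Stieltjes transform $m_\mu$. The function $\pi^{-1}\arg m_\mu$ on the upper half-plane is the Poisson integral of a function $\xi_\mu$ with values in $[0,1]$. Put
$$
\Delta(\mu,f)=-\int f'(\lambda)\xi_\mu(\lambda)\,d\lambda.
$$
Weak convergence of $\mu$ implies convergence of these Poisson integrals, and hence weak-$*$ convergence of $\xi_\mu$. So $\Delta(\mu,f)$ is continuous in $\mu$ for each test function $f$. Cramer's rule $G(x,x)=\det(H^{(x)}-z)/\det(H-z)$ shows that
\begin{equation}\label{shift}
X-X^{(x)}=\Delta(\mu_x,f).
\end{equation}

Fix $\kappa\in(0,1/2)$. From now on, $f=f_{E,\eta}$ is the function (\ref{fs}) with $I=[E,E+\eta]$ and $s=\kappa\eta$. Thus $f(\lambda)=\varphi((\lambda-E)/\eta)$, where $\varphi$ increases from $0$ to $1$ and then decreases to $0$. We have
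$$
\int\varphi=1,\qquad\int\varphi^2=1+O(\kappa),\qquad|\Delta(\mu,f)|\le1.
$$
Let $\eta$ be small and $n\kappa\eta\ge1$. By (\ref{approx}), (\ref{main}) and Lemma \ref{avg},
\begin{equation}\label{kappa}
|\Var N_{E,\eta}-\Var X|+|\E N_{E,\eta}-\E X|\le C\sqrt\kappa\,n\eta,
\end{equation}
with $C$ independent of $\kappa$. The constants below may depend on $\kappa$.

Consider five random measures $\mu$: the spectral measures at the vertex $1$ of $H^{+1}$ and of the upper left blocks of $\hat H$ of sizes $n,\dots,n+3$. Let $\delta=\delta_n(E,\eta)\le1$ be the largest of the five norms $\|\Delta(\mu,f)\|_2$.

\subsection{Leading term of the variance}

\begin{lem}\label{lead}
For every $\varepsilon>0$ there are $C_\varepsilon$ and $\eta_0>0$ such that, for $E\in J$ and $1/n\le\eta\le\eta_0$,
\begin{equation}\label{leadeq}
\big|\Var X-n\,\E\{\mu_1(f)\Delta(\mu_1,f)\}\big|\le n\eta\,\big(\varepsilon+C_\varepsilon\sqrt\delta\,\big).
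\end{equation}
\end{lem}

{\it Proof.} Fix large numbers $L$ and $D_0$, and put $u=L\eta$. Take $\eta$ so small that $u\le\eta^{1/2}$ and $D\ge D_0$. Let $Z=X-X_u$. Relation (\ref{rel}) with $\phi(s)=s$ gives
$$
\Var X=\E Z^2+\Cov(X'',X_u)+Y_1+Y_2+Y_3+Y_4.
$$

We first bound all terms except $Y_1$. Apply (\ref{burk}) conditionally on ${\cal F}_u$, comparing $X$ with $X^{(y_2(b))}$. Averaging over the labels and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{Z}
\E Z^2\le Cu\,\E\sum_b\theta^{d_b}|X-X^{(y_2(b))}|^2\le Cun\delta,
\end{equation}
where $b$ runs over all whiskers. Lemmas \ref{smooth}--\ref{high} and (\ref{hat}) give
$$
|\Cov(X'',X_u)|\le Cn\eta^{3/2},\qquad|Y_4|\le Cn\eta L^{-1/2}.
$$
Since $|\E\hat X-\E X|\le3\delta$, we also have $|Y_3|\le Cn\eta\delta$.

We turn to $Y_2$. Given the graph of $H$, the probability that a whisker containing $x$, other than the new one, is marked in $H$ or in $H^{+x}$ is at most $2ud_x\theta^{d_x}$. Outside this event,
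$$
X_u^{+x}-X_u^{(x)}=\E\{X^{+x}-X^{(x)}\,|\,{\cal F}_u,\alpha_1\},
$$
where $\alpha_1$ belongs to the new whisker. Deleting $x$ from $H^{+x}$ leaves $H^{(x)}$ and a path with eigenvalues $0$ and $\pm(\alpha_2^2+\alpha_3^2)^{1/2}$. These meet the support of $f$ with probability $O(\eta)$. Hence $\|X^{+x}-X^{(x)}\|_2\le\delta+C\sqrt\eta$. Using (\ref{plus}) on the exceptional event, we conclude that
$$
|Y_2|\le Cn\eta\,(\delta+\sqrt u).
$$

It remains to compare $Y_1$ with
$$
\sum_x\E\{f(H)(x,x)(X-X^{(x)})\}=n\,\E\{\mu_1(f)\Delta(\mu_1,f)\}.
$$
By Lemma \ref{avg}, the terms with $d_x>D_0$ contribute at most $Cn\eta\,\E\{\theta^{d_1};\,d_1>D_0\}$ to either sum. Let $\sum'$ denote the sum over $x$ with $d_x\le D_0$, and let $Z^{(x)}=X^{(x)}-X_u^{(x)}$. By (\ref{KR}), the remaining difference is
\begin{equation}\label{diff}
\E\sum\nolimits'f(H)(x,x)(Z-Z^{(x)})=\E\{RZ\}+\E\sum\nolimits'\tilde f_x\,(Z-Z^{(x)}),
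\end{equation}
where $R=\sum'\big(f(H)(x,x)-\tilde f_x\big)$. The last term of (\ref{diff}) is $O(n\eta\delta)$, because $\|Z-Z^{(x)}\|_2\le2\delta$.

We claim that changing $\alpha_2,\alpha_3$ on one whisker changes $R$ by at most $C(D_0)$. The terms $x=y_1,y_2,y_3$ are bounded. For every other $x$ the function $\gamma_h$ stays the same. Fix $z$ with $\I z>0$, and put $\zeta=-zG(x,x;z)$. By (\ref{schur}),
$$
\int\gamma_h(t)(H_t-z)^{-1}(x,x)\,dt=-\frac{\Gamma(\zeta)}z,\qquad
\Gamma(\zeta)=\int\frac{\gamma_h(t)\,\zeta}{t^2-(t^2-1)\zeta}\,dt.
$$
Substitute $s=t^2/(t^2-1)$ in $\Gamma'$ and integrate by parts. This shows that $\Gamma'$ is the Stieltjes transform of a $C^1$ function supported in $[9/8,4/3]$. By (\ref{theta}), $|\Gamma'|\le C\theta^{D_0}$ off this segment. As $\Sigma$ ranges over the closed upper half-plane, $\zeta=z/(z+\Sigma)$ stays in a disc that does not meet the segment. Since a disc is convex, $-\Gamma(\zeta)/z$ is a Lipschitz function of $G(x,x;z)$ with constant $C\theta^{D_0}$. The case $\I z<0$ follows by conjugation.

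The perturbation has rank at most $2$. By (\ref{rank}), the moduli of the changes of $G(x,x;z)$ have sum at most $4/|\I z|$. We now use the Helffer--Sj\"ostrand formula
$$
f(\lambda)=\frac1\pi\int\frac{\bar\partial f_*(z)}{\lambda-z}\,d^2z,\qquad
f_*(s+i\tau)=\big(f(s)+i\tau f'(s)\big)\chi_0(\tau/\eta),
$$
where $\chi_0$ is a smooth cutoff equal to $1$ near $0$. It shows that the other terms of $R$ change in total by at most
$$
C\theta^{D_0}\int\frac{|\bar\partial f_*(z)|}{|\I z|}\,d^2z\le C(D_0).
$$
This proves the claim.

Since $\E\{Z|{\cal F}_u\}=0$, the claim together with (\ref{burk}), (\ref{Bu}) and (\ref{Z}) gives
$$
|\E\{RZ\}|\le\big\|R-\E\{R|{\cal F}_u\}\big\|_2\,\|Z\|_2\le C(D_0)\,un\sqrt\delta.
$$
To obtain (\ref{leadeq}), choose $L$ and $D_0$ large and then $\eta_0$ small. \qed

\subsection{Proof of Theorem \ref{t3}}

We start from the formula
\begin{equation}\label{conv}
\Delta(\mu,f_{E,\eta})=-\int\varphi'(t)\,\xi_\mu(E+\eta t)\,dt.
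\end{equation}

(a) For $E\in J$ and $\eta\le1$, only the values of $\xi_\mu$ on a fixed bounded interval enter (\ref{conv}). Since $\int\varphi'=0$, Plancherel's identity gives, for every $\mu$,
$$
\int_0^1\!\int_J|\Delta(\mu,f_{E,\eta})|^2\,\frac{dE\,d\eta}\eta\le C\int|\widehat{\varphi'}(t)|^2\frac{dt}{|t|}\le C.
$$
The same integral of $\delta_n^2$ is therefore bounded uniformly in $n$. So for each $\delta_0>0$ the set $\{\delta_n>\delta_0\}$ has bounded measure. The sets $\{\eta>\eta_0\}$ and $\{1/n\le\eta<1/(\kappa n)\}$ also have bounded measure.

Outside these three sets we use (\ref{kappa}), Lemma \ref{lead} and the inequality $n\,\E\{\mu_1(f)\Delta(\mu_1,f)\}\le\E X$. They give
$$
\Var N_{E,\eta}\le\E N_{E,\eta}+n\eta\,\big(C\sqrt\kappa+\varepsilon'+C_{\varepsilon'}\sqrt{\delta_0}\,\big).
$$
Choose $\kappa$, $\varepsilon'$ and $\delta_0$ small, in this order, and apply (\ref{low}). This proves (a).

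(b) As $n\to\infty$, each of the five measures converges in distribution. The limit is $\mu_o$ or, for $H^{+1}$, the spectral measure at the root of the tree with a path attached there. By (\ref{conv}), $\Delta(\mu,f_{E,\eta})\to0$ as $\eta\downarrow0$ at every Lebesgue point $E$ of $\xi_\mu$. Fubini's theorem and dominated convergence then give
$$
\lim_{\eta\downarrow0}\lim_{n\to\infty}\int_J\sqrt{\delta_n(E,\eta)}\,dE=0.
$$
By Lemma \ref{lead}, in this iterated limit we may replace $\Var X/(n\eta)$ in $L^1(J)$ by
$$
\eta^{-1}\,\E\{\mu_o(f_{E,\eta})\,\Delta(\mu_o,f_{E,\eta})\}.
$$

Split the factor $\mu_o(f_{E,\eta})=\int f_{E,\eta}(\lambda)\,\mu_o(d\lambda)$ according to spectral type. When integrating over $E$, substitute $E=\lambda-\eta t$, so that $\eta^{-1}f_{E,\eta}(\lambda)\,dE$ becomes $\varphi(t)\,dt$.

The absolutely continuous part is carried by Lebesgue points $\lambda$ of $\xi_{\mu_o}$. At such points $\Delta(\mu_o,f_{\lambda-\eta t,\eta})\to0$ for every $t$. The contribution of this part therefore tends to zero in $L^1(J)$.

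For the singular continuous part we use $|\Delta|\le1$ and $\int\varphi=1$. The $L^1(J)$ norm of its contribution is at most $\int_J\rho_{sc}+o(1)$.

At an atom $\lambda$ we have $\eta\,m_{\mu_o}(\lambda+\eta z)\to-\mu_o(\{\lambda\})/z$ for $\I z>0$. Hence $\xi_{\mu_o}(\lambda+\eta\,\cdot)$ converges weak-$*$ to the indicator of $(0,\infty)$, and
$$
\Delta(\mu_o,f_{\lambda-\eta t,\eta})\to\varphi(t)=f_{\lambda-\eta t,\eta}(\lambda).
$$
Up to $o(1)$ in $L^1(J)$, the pure point part thus contributes $\eta^{-1}\int f_{E,\eta}^2(\lambda)\rho_{pp}(\lambda)\,d\lambda$. This converges in $L^1(J)$ to $\rho_{pp}(E)\int\varphi^2$.

Finally we apply (\ref{kappa}) and let $\kappa\downarrow0$. This gives (\ref{comp}), and Theorem \ref{t3} is proved. \qed

For fixed $p$, then, the term of order $1/n$ in the correlation function does not disappear in the local limit. The absolutely continuous spectrum contributes nothing to it, in agreement with the conclusion drawn from (\ref{AK}). The point spectrum contributes exactly as a Poisson process would.

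The method has some limits. Theorems \ref{t1}, \ref{t2} and \ref{t3}(a) concern all scales down to $1/n$, but the order of the limits in (\ref{comp}) has not been exchanged, and we do not prove that $\rho_{sc}=0$. The constants deteriorate as $p\to\infty$, because whiskers become rare. The density of the weights is used in an essential way, so the adjacency matrix with all weights equal to $1$ is not covered, although an arbitrarily weak Gaussian perturbation of its weights is.

\end{document}
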